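\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newcommand{\e}{\mathrm{e}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\op}{\mathrm{op}}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\title{An elementary proof of the misclustering bound for spectral clustering under non-isotropic Gaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the bound of Kawamoto, Goto and Tsukuda for clustering a two-component Gaussian mixture by the sign of the first principal component score.
The proof uses the eigenvalue equation and scalar Gaussian tail estimates, and needs no theorem on random matrices or eigenvector perturbation.
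It also gives a smaller remainder under a weaker condition with explicit constants.
\end{abstract}

\noindent\textbf{MSC2020 subject classifications:} 62H30, 62H25.\\
\textbf{Keywords and phrases:} Gaussian mixture, misclustering probability, spectral clustering.

\section{Introduction}
Spectral clustering groups observations after projecting them onto a few leading eigenvectors of a matrix built from the data.
With two groups, one eigenvector suffices and the sign of the projection serves as the label.

For Gaussian mixtures with several components, spectral methods followed by $k$-means were studied by \citet{lzz21} and \citet{zz24}.
Sign-based rules for two components appear in \citet{cz18}, \citet[Section~4.7.1]{v18} and \citet{afw22} for isotropic noise, in \citet{chz22} for independent heteroskedastic coordinates, and in \citet{kgt25} for the allometric extension model.
\citet[Theorem~3.1]{kgt26} then gave a non-asymptotic error bound for two arbitrary covariance matrices.

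The last two works are the closest to ours.
The analysis in \citet{kgt25} estimates the sub-Gaussian norm of the mixture and invokes a concentration theorem for sample covariance matrices.
That in \citet{kgt26} rests on a deviation inequality for the sample eigenvector, which is attributed to concentration and perturbation bounds but is not derived there.
It then bounds the error probability from above and from below in turn.

In this paper, we prove the theorem of \citet{kgt26} from first principles, including the eigenvector estimate.
Three observations shorten the argument.
First, projecting the eigenvalue equation orthogonally to the mean compares the sample eigenvector directly with the mean, so no population eigenvector or eigengap enters.
Second, this comparison needs only a rough upper bound on the noise matrix, not concentration around its expectation, and one random test vector supplies such a bound.
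Third, the lower half of the theorem follows from Mills' inequality without any analysis of the algorithm.

The individual devices have precedents.
We follow \citet{kgt25,kgt26} in splitting the score into a Gaussian term and a remainder handled by the Cauchy--Schwarz inequality.
The projection step is a rank-one instance of the reasoning behind the theorem of \citet{dk70}.
Estimating a norm with a random vector goes back at least to \citet{d83}.
Our use of it is a variant of the volume argument for nets \citep[Chapter~4]{v18} and a crude relative of the smoothing methods of \citet{c16} and \citet{z24}.

\section{Model and spectral clustering algorithm}
Fix $\bm\mu\in\mathbb R^n\setminus\{\bm 0_n\}$ and positive-definite $n\times n$ matrices $\bm\Sigma_{-1}$ and $\bm\Sigma_1$.
Let $(\theta_k,\bm X_k)$, $k=1,\ldots,m$, be independent pairs with $\theta_k$ uniform on $\{-1,1\}$ and
\[
\bm X_k\mid\theta_k\sim\mathcal N_n(\theta_k\bm\mu,\bm\Sigma_{\theta_k}).
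\]
Only the $\bm X_k$ are observed.
We write $\lambda_1(\cdot)$ for the largest eigenvalue of a symmetric matrix and $\bm\gamma_1(\cdot)$ for a corresponding unit eigenvector.

The algorithm forms $\bm S_m=m^{-1}\sum_{k=1}^m\bm X_k\bm X_k^\top$ and estimates $\theta_i$ by the sign of $\langle\bm\gamma_1(\bm S_m),\bm X_i\rangle$.
Reversing the eigenvector only exchanges the names of the two clusters.
We match these names to the labels by requiring
\begin{equation}\label{eq:sign}
\langle\bm\gamma_1(\bm S_m),\bm\mu\rangle\ge0.
\end{equation}
This is the orientation used in the proof in \citet{kgt26}.
The convention printed in their Section~2 needs a correction, which we explain in Remark~\ref{rem:sign}.
For a fixed index $i$, the misclassification probabilities in the two classes are
\[
p_j=\PP\bigl(j\langle\bm\gamma_1(\bm S_m),\bm X_i\rangle<0\bigm|\theta_i=j\bigr),\qquad j=-1,1.
\]

\section{Main result}
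Let $\Phi$ and $\phi$ be the standard normal distribution function and density, and put
\[
\eta=\frac{\|\bm\mu\|_2^2}{\max_{j=-1,1}\lambda_1(\bm\Sigma_j)},
\qquad
A=\frac{\|\bm\mu\|_2^2}{\max_{j=-1,1}\|\bm\Sigma_j^{1/2}\bm\mu\|_2}.
\]
Note that $A\ge\sqrt\eta$.
Theorem~3.1 of \citet{kgt26} is the following statement under condition \eqref{eq:con}, with $10\e^{-n}$ in place of $3\e^{-n}$.

\begin{thm}\label{thm:main}
With the constants $c_1$, $C$ and $K$ of Remark~\ref{rem:const}, set
\[
\delta=2^{5/2}c_1\sqrt{\frac{n}{m\eta}}
+\sqrt2\,\frac{\lambda_1(\bm\Sigma_1)+\lambda_1(\bm\Sigma_{-1})}{\|\bm\mu\|_2^2}
\left\{CK^2\left(\sqrt{\frac{2n}{m}}+\frac{2n}{m}\right)+1\right\}.
\]
Let $\alpha\in(0,1)$ satisfy
\begin{equation}\label{eq:con}
\delta\left(1+c_1\sqrt{\frac n\eta}\right)\le\alpha,
\end{equation}
or merely
\begin{equation}\label{eq:weak}
\left(5\sqrt{\frac{5n}{m\eta}}+\frac{\sqrt2}{\eta}\right)\left(1+\sqrt{\frac{5n}{\eta}}\right)\le\alpha.
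\end{equation}
Then, for $i=1,\ldots,m$ and $j=-1,1$,
\begin{equation}\label{eq:main}
|p_j-\Phi(-A)|\le\alpha A\,\phi\bigl((1-\alpha)A\bigr)+3\e^{-n}.
\end{equation}
\end{thm}

\begin{rem}\label{rem:const}
Here $C$ and $K$ may be any positive numbers.
As in \citet[Remark~1]{kgt26}, $c_1=1+K_g^2/\sqrt c$, where $K_g=\sqrt{8/3}$ and $c>0$ is any absolute constant such that a standard Gaussian vector $\bm g$ in $\mathbb R^n$ satisfies
\[
\PP\bigl(\bigl|\|\bm g\|_2-\sqrt n\bigr|\ge t\bigr)\le2\exp(-ct^2/K_g^4)\qquad(n\ge1,\ t\ge0).
\]
For $n=1$, the logarithm of the left-hand side is asymptotic to $-t^2/2$ as $t\to\infty$.
Hence $c/K_g^4\le1/2$ and $c_1\ge1+\sqrt2>\sqrt5$.
Since also $2^{5/2}>5$, each factor in \eqref{eq:con} dominates the corresponding factor in \eqref{eq:weak}.
Thus \eqref{eq:con} implies \eqref{eq:weak} for every admissible choice of the constants.
\end{rem}

\begin{rem}\label{rem:class}
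Let $A_j=\|\bm\mu\|_2^2/\|\bm\Sigma_j^{1/2}\bm\mu\|_2\ge A$.
Under \eqref{eq:weak}, our proof also gives the classwise estimate
\begin{equation}\label{eq:class}
\Phi\bigl(-(1+\alpha)A_j\bigr)-3\e^{-n}\le p_j\le\Phi\bigl(-(1-\alpha)A_j\bigr)+3\e^{-n};
\end{equation}
compare \citet[Lemma~4.1]{kgt26}.
Monotonicity allows $A_j$ to be replaced by $A$ only on the right-hand side.
We obtain the lower half of \eqref{eq:main} from Mills' inequality instead, which covers both classes.
\end{rem}

\begin{rem}\label{rem:sign}
In \citet[Section~2]{kgt26}, the sign is fixed by $\langle\bm\gamma_1(\bm S_m),\bm\gamma_1(\bm\Sigma)\rangle>0$ with $\bm\Sigma=(\bm\Sigma_{-1}+\bm\Sigma_1)/2$.
This matrix carries no information on $\bm\mu$, and under the literal reading the bound can fail.
The intended matrix appears to be the one in \citet{kgt25}, namely
\begin{equation}\label{eq:Sigma}
\bm\Sigma=\mathbb E[\bm S_m]=\bm\mu\bm\mu^\top+\frac{\bm\Sigma_{-1}+\bm\Sigma_1}{2},
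\qquad\text{with }\langle\bm\gamma_1(\bm\Sigma),\bm\mu\rangle\ge0.
\end{equation}
Theorem~\ref{thm:main} holds unchanged if this $\bm\Sigma$ is used to fix the sign in place of \eqref{eq:sign}.
Both assertions are verified in Section~\ref{sec:sign}; the proof of the theorem does not use them.
\end{rem}

The consistency result of \citet[Corollary~3.2]{kgt26} follows with an explicit rate.

\begin{cor}\label{cor:cons}
Let $n\to\infty$ with $\log m=o(n)$ and $\max\{n/\sqrt m,\,n^{1/3},\,\log m\}=o(\eta)$.
For all large $n$, the probability that some observation is misclassified is at most $m(\e^{-\eta/8}+3\e^{-n})$, and this bound tends to zero.
\end{cor}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof}
Rescaling the data changes none of $p_j$, $\eta$ and $A$, so we assume $\|\bm\mu\|_2=1$.
Put
\[
\sigma=\eta^{-1/2},\qquad r=\sigma\sqrt{5n},\qquad\varepsilon=r/\sqrt m,\qquad\delta_0=5\varepsilon+\sqrt2\,\sigma^2.
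\]
Condition \eqref{eq:weak} reads $\delta_0(1+r)\le\alpha$.
In particular, $\varepsilon<1/5$ and $\sigma^2\le\delta_0\le\alpha<1$.

We condition on all the labels, with $\theta_i=j$.
Our bounds do not depend on the other labels, so they survive averaging over them.
The vectors $\bm\xi_k=\theta_k\bm X_k-\bm\mu$ are now independent, with $\bm\xi_k\sim\mathcal N_n(\bm0_n,\bm\Sigma_{\theta_k})$ and $\lambda_1(\bm\Sigma_{\theta_k})\le\sigma^2$.
With $\bar{\bm\xi}=m^{-1}\sum_k\bm\xi_k$ and $\bm N=m^{-1}\sum_k\bm\xi_k\bm\xi_k^\top$, we have
\begin{equation}\label{eq:S}
\bm S_m=\bm\mu\bm\mu^\top+\bm\mu\bar{\bm\xi}^\top+\bar{\bm\xi}\bm\mu^\top+\bm N.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:noise} below, the event
\[
\mathrm E=\bigl\{\|\bm\xi_i\|_2\le r,\quad\|\bar{\bm\xi}\|_2\le\varepsilon,\quad\|\bm N\|_\op\le\sqrt2\,\sigma^2+10\varepsilon^2\bigr\}
\]
has probability at least $1-3\e^{-n}$.
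We work on $\mathrm E$ and write $\bm\gamma=\bm\gamma_1(\bm S_m)=a\bm\mu+\bm w$, where $a\ge0$ and $\bm w\perp\bm\mu$.

By \eqref{eq:S} and the eigenvalue equation, $\lambda_1(\bm S_m)\bm w$ is the orthogonal projection of $a\bar{\bm\xi}+\bm N\bm\gamma$ onto $\bm\mu^\perp$.
Since $\lambda_1(\bm S_m)\ge\bm\mu^\top\bm S_m\bm\mu\ge1-2\varepsilon$, we get $(1-2\varepsilon)\|\bm w\|_2\le\varepsilon+\|\bm N\|_\op$.
Using $\|\bm w\|_2\le1$ and $10\varepsilon^2\le2\varepsilon$, we conclude that
\begin{equation}\label{eq:w}
\|\bm w\|_2\le3\varepsilon+\|\bm N\|_\op\le\delta_0,
\qquad
a=\sqrt{1-\|\bm w\|_2^2}\ge1-\delta_0>0.
\end{equation}
The signed score is
\[
j\langle\bm\gamma,\bm X_i\rangle=\langle\bm\gamma,\bm\mu+\bm\xi_i\rangle
=a\bigl(1+\langle\bm\mu,\bm\xi_i\rangle\bigr)+\langle\bm w,\bm\xi_i\rangle,
\]
and its last term satisfies
\[
|\langle\bm w,\bm\xi_i\rangle|\le\delta_0r\le\alpha-\delta_0\le\alpha(1-\delta_0)\le\alpha a.
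\]
On $\mathrm E$, the signed score therefore lies between the two numbers $a(1\pm\alpha+\langle\bm\mu,\bm\xi_i\rangle)$.
As $\langle\bm\mu,\bm\xi_i\rangle\sim\mathcal N(0,A_j^{-2})$ and $\PP(\mathrm E^c)\le3\e^{-n}$, this proves \eqref{eq:class}.
Since $A_j\ge A$, it follows that
\[
p_j-\Phi(-A)\le\int_{(1-\alpha)A}^{A}\phi(t)\,dt+3\e^{-n}
\le\alpha A\,\phi\bigl((1-\alpha)A\bigr)+3\e^{-n}.
\]

For the other direction, note that $\alpha A^2\ge\sigma^2\eta=1$.
Hence $p_j\ge0$ and Mills' inequality give
\[
\Phi(-A)-p_j\le\int_A^\infty\frac tA\,\phi(t)\,dt=\frac{\phi(A)}{A}\le\alpha A\,\phi\bigl((1-\alpha)A\bigr).\qedhere
\]
\end{proof}

It remains to bound the noise.

\begin{lem}\label{lem:noise}
Each of the three inequalities defining $\mathrm E$ fails with probability at most $\e^{-n}$.
\end{lem}

\begin{proof}
Let $\bm Z$ be a centered Gaussian vector in $\mathbb R^d$ whose covariance matrix has eigenvalues at most $\sigma^2$, and let $0<s<1/2$.
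Recall that $\mathbb E[\e^{sg^2}]=(1-2s)^{-1/2}$ for $g\sim\mathcal N(0,1)$.
Diagonalizing the covariance matrix and applying Markov's inequality, we obtain
\begin{equation}\label{eq:chernoff}
\PP(\|\bm Z\|_2^2>\sigma^2y)\le(1-2s)^{-d/2}\e^{-sy}\qquad(y>0).
\end{equation}
For $d=n$, $s=3/8$ and $y=5n$, the right-hand side equals $(2\e^{-15/8})^n\le\e^{-n}$.
The choices $\bm Z=\bm\xi_i$ and $\bm Z=\sqrt m\,\bar{\bm\xi}$ settle the first two inequalities.

For the third, let $\bm G$ be the $m\times n$ matrix with rows $\bm\xi_k^\top$, so that $\bm N=\bm G^\top\bm G/m$.
Draw $\bm U$ uniformly from the unit ball of $\mathbb R^n$, independently of $\bm G$.
Given $\bm U$, the coordinates of $\bm G\bm U$ are independent centered Gaussian variables with variances at most $\sigma^2$.
Apply \eqref{eq:chernoff} with $d=m$, $s=1/10$ and $y=9m/8+40n$.
Since $\log(5/4)<9/40$, this gives
\[
\PP(\|\bm G\bm U\|_2^2>\sigma^2y)\le(5/4)^{m/2}\e^{-9m/80-4n}\le\e^{-4n}.
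\]

Now fix $\bm G$ instead, and let $\bm u=\bm\gamma_1(\bm N)$.
The ball with center $0.95\,\bm u$ and radius $0.05$ lies in the unit ball, so it contains $\bm U$ with probability $20^{-n}$.
When it does,
$\|\bm G\bm U\|_2\ge\|\bm G\|_\op\langle\bm u,\bm U\rangle\ge0.9\,\|\bm G\|_\op$.
Therefore
\[
20^{-n}\,\PP\bigl(0.81\,\|\bm G\|_\op^2>\sigma^2y\bigr)\le\PP(\|\bm G\bm U\|_2^2>\sigma^2y)\le\e^{-4n}.
\]
As $20<\e^3$, with probability at least $1-\e^{-n}$ we have
\[
\|\bm N\|_\op\le\frac{\sigma^2}{0.81}\left(\frac98+\frac{40n}{m}\right)
\le\sigma^2\left(\sqrt2+\frac{50n}{m}\right)=\sqrt2\,\sigma^2+10\varepsilon^2.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary~\ref{cor:cons}}
\begin{proof}
The left-hand side of \eqref{eq:weak} is at most a constant multiple of
\[
\sqrt{\frac{n}{m\eta}}+\frac1\eta+\frac{n}{\eta\sqrt m}+\sqrt{\frac{n}{\eta^3}},
\]
which tends to zero.
For large $n$ we may thus take $\alpha=1/2$, and \eqref{eq:class} yields
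$p_j\le\Phi(-\sqrt\eta/2)+3\e^{-n}\le\e^{-\eta/8}+3\e^{-n}$.
Summing over the observations gives the stated bound.
It tends to zero because $\min\{\eta,n\}\to\infty$ and $\log m=o(\min\{\eta,n\})$.
\end{proof}

\subsection{Proof of the assertions in Remark~\ref{rem:sign}}\label{sec:sign}
\begin{proof}
Consider first the literal convention.
Let $n\ge4$, $\bm\mu=L\bm e_1$ and $\bm\Sigma_{-1}=\bm\Sigma_1=\bm I_n+\bm e_2\bm e_2^\top$, where $\bm e_1$ and $\bm e_2$ are coordinate vectors.
The sign of $\bm\gamma_1(\bm S_m)$ is then fixed by its second coordinate.
Negate every label and the first coordinate of every observation.
This preserves the joint law and leaves the scores unchanged.
The scores are almost surely nonzero, so $(p_{-1}+p_1)/2=1/2$.
On the other hand, \eqref{eq:con} holds with $\alpha=1/2$ for large $L$.
Even with the remainder $10\e^{-n}$, the bound would give $\limsup_{L\to\infty}p_j\le10\e^{-n}<1/2$ for both $j$, a contradiction.

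Next, take $\bm\Sigma$ as in \eqref{eq:Sigma} and return to the notation of Section~\ref{sec:proof}.
Write $\bm\gamma_1(\bm\Sigma)=a'\bm\mu+\bm w'$ with $a'\ge0$ and $\bm w'\perp\bm\mu$.
Since $\lambda_1(\bm\Sigma)\ge1$, projecting the eigenvalue equation of $\bm\Sigma$ onto $\bm\mu^\perp$ gives $\|\bm w'\|_2\le\sigma^2$, and hence $a'\ge1-\sigma^2$.
On $\mathrm E$, \eqref{eq:w} then implies
\[
\langle\bm\gamma,\bm\gamma_1(\bm\Sigma)\rangle\ge(1-\delta_0)(1-\sigma^2)-\delta_0\sigma^2=1-\delta_0-\sigma^2.
\]
This is positive because $\delta_0<1/(1+r)$.
Indeed, if $r\ge1$, then $\sigma^2\le\delta_0<1/2$, and if $r<1$, then $\sigma^2\le r^2/5<r/(1+r)$.
The two conventions thus select the same eigenvector on $\mathrm E$, and the proof of Theorem~\ref{thm:main} uses the orientation only on that event.
\end{proof}

\end{document}
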